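# The Exact Lower Tail for Functions of Independent Variables with Bounded One-Sided Differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the functions of independent variables for which the squared one-coordinate decrements have a uniformly bounded sum. For every deviation we determine the supremum of the probability that such a function falls that far below its mean. The supremum is taken over all dimensions and product measures, and is described by the sum of $j^{-1/2}$ up to a Poisson index. This gives the best possible form of Maurer's lower tail inequality when only the bound on the sum is assumed.

## 1 Introduction

The entropy method derives concentration for a function $Z$ of independent variables from its response to changes in a single argument. A convenient measure of this response is $\Delta_+$, the sum over the coordinates of the squared largest decrease that a change in the coordinate can cause. Refining work of Boucheron, Lugosi and Massart [3], Maurer [10] proved that $\Delta_+\le v$ implies the bound $\exp(-t^2/2v)$ for deviations of size $t$ above the mean.

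Less was known below the mean. Maurer's bound there is of Bernstein type, and in its strongest form ([10], [11, Theorem 18]) the exponent grows like $t\ln t$. The later lower tail inequalities in [4], and the moment inequalities in [1, Theorem 4], also involve a bound on the individual decrements. Marton's transportation inequality ([8], see [5, Chapter 8]) gives $\exp(-t^2/2v)$ on both sides, but needs a stronger hypothesis, which compares the values of $Z$ at arbitrary pairs of points.

This paper solves the lower tail problem under the hypothesis $\Delta_+\le v$ alone. Theorem 1 gives the worst-case probability itself, over all dimensions and product measures, for every $t>0$. With $r=t/\sqrt v$ this probability is at most $\exp(-r^2/4-r/\sqrt2)$, and as $r\to\infty$ it is asymptotically equal to
$$\exp\left(\tfrac14-\tfrac14\,(r-\zeta(1/2))^2\right),\qquad \zeta(1/2)=-1.4603\ldots$$
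Exact bounds for deviations from the mean were obtained by Dzindzalieta [6] in a different setting, that of Lipschitz functions on a given metric probability space.

The proof starts from Massart's entropy inequality [9]. From [2] we take the idea of comparing the resulting differential inequality with the equation solved by a Poisson generating function. Two further steps are needed. First, after a change of scale, $Z$ can be replaced by a Lipschitz majorant which satisfies the same hypothesis. Second, the differential inequality for this majorant has an error term of varying sign, and we show that its integral against a suitable weight is nonnegative at every point of the product space.

Section 2 states the results and describes these steps. Section 3 contains applications. The remaining proofs are in the appendix.

## 2 Main Results

Let $(\Omega,\mu)$ be the product of probability spaces $(\Omega_k,\mu_k)$, $1\le k\le n$, and let $Z$ be a bounded measurable function on $\Omega$. As in [10], $\mathbf x_{z,k}$ is the point $\mathbf x$ with its $k$-th coordinate replaced by $z$. We write
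$$D_kZ(\mathbf x)=Z(\mathbf x)-\inf_{z\in\Omega_k}Z(\mathbf x_{z,k}),\qquad \Delta_+=\Delta_{+,Z}=\sum_{k=1}^n(D_kZ)^2 .$$
Bounds on $\Delta_+$ are meant pointwise, and $v$ is a positive constant.

Let $\Pi_m$ be a Poisson variable with mean $m\ge0$ and define
$$T(m)=E\left[\sum_{j=1}^{\Pi_m}\frac1{\sqrt j}\right]=\sum_{j\ge1}\frac{\Pr\{\Pi_m\ge j\}}{\sqrt j}.$$
The function $T$ is a continuous increasing bijection of $[0,\infty)$, and $T(m)\le m$.

**Theorem 1** *If $\Delta_+\le v$, then for $t>0$*
$$\Pr\{E[Z]-Z\ge t\}\le\exp\left(-T^{-1}(t/\sqrt v)\right).\tag{1}$$
*For every $v$ and $t$, the right side equals the supremum of the left side over all $n$, all product spaces and all $Z$ with $\Delta_+\le v$. Functions of i.i.d. Bernoulli variables suffice to approach the supremum.*

We obtain (1) from a stronger statement.

**Theorem 2** *If $\Delta_+\le v$ and $\Pr\{Z\le a\}>0$, then*
$$E\left[(Z-a)_+\right]\le\sqrt v\;T\left(\ln\frac1{\Pr\{Z\le a\}}\right).$$

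The bound (1) can be made explicit as follows.

**Corollary 3** *If $\Delta_+\le v$, then for $t>0$*
$$\Pr\{E[Z]-Z\ge t\}\le\exp\left(-\frac{t^2}{4v}-\frac t{\sqrt{2v}}\right).\tag{2}$$
*As $r=t/\sqrt v\to\infty$, the supremum in Theorem 1 is*
$$\left(1+O(r^{-2})\right)\exp\left(\frac14-\frac{(r-\zeta(1/2))^2}{4}\right).\tag{3}$$

For comparison, Theorem 1 of [10] states that $\Delta_+\le v$ implies
$$\Pr\{Z-E[Z]\ge t\}\le e^{-t^2/2v},\tag{4}$$
and, if also $D_kZ\le1$ for all $k$,
$$\Pr\{E[Z]-Z\ge t\}\le\exp\left(\frac{-t^2}{2(v+t/3)}\right).\tag{5}$$
When only $\Delta_+\le v$ is known, (5) has to be applied to $Z/\sqrt v$, and then even (2) is better for every $t$. If $D_kZ\le1$ is known as well, (2) is better than (5) at least for $t\le2\sqrt{2v}$ and for $t\ge3v$. Between these ranges the additional assumption can favour (5). Formula (3) also shows that (4) has no mirror image for the lower tail: the constant $4$ in (2) cannot be lowered.

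We now explain how the Poisson distribution enters. Extend the partial sums of $j^{-1/2}$ to real $s>-1$ by
$$g(s)=\sum_{j\ge1}\left(\frac1{\sqrt j}-\frac1{\sqrt{j+s}}\right)=\int_0^\infty\frac{1-e^{-su}}{e^u-1}\,\frac{du}{\sqrt{\pi u}}.\tag{6}$$
This function is increasing and concave, $g(0)=0$, and $g(s)-g(s-1)=s^{-1/2}$ for $s>0$. Thus $T(m)=E[g(\Pi_m)]$. For $s>0$ and $0\le\delta\le1$ put
$$c(s,\delta)=s\,(g(s)-g(s-\delta))^2 .$$
By Lemma 7 in the appendix, $c$ is nondecreasing in $s$.

The next proposition applies the classical Lipschitz envelope of Pasch and Hausdorff in the scale defined by $g$.

**Proposition 4** *Let $\Omega$ be finite, $Z\ge0$ and $\Delta_{+,Z}\le1$. There is a function $N\ge0$ on $\Omega$ with the same zeros as $Z$, such that $Z\le g(N)$, $D_kN\le\min\{1,N\}$ for all $k$, and*
$$\sum_kc(N,D_kN)\le N\quad\text{wherever }N>0.\tag{7}$$

**Proof.** Let $d_H$ be the Hamming distance, let $Y=g^{-1}(Z)$, and set
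$$N(\mathbf x)=\max_{\mathbf y}\,\left(Y(\mathbf y)-d_H(\mathbf x,\mathbf y)\right).$$
Then $N\ge Y\ge0$ and $N$ is 1-Lipschitz for $d_H$. This gives $Z\le g(N)$ and the bound on $D_kN$.

If $d_H(\mathbf x,\mathbf y)=d\ge1$, one of the $d$ differing coordinates has $D_kZ(\mathbf y)\le d^{-1/2}$. Replacing $y_k$ by $x_k$ and using induction on $d$, we get $Z(\mathbf y)\le Z(\mathbf x)+g(d)$. So $Z(\mathbf x)=0$ implies $Y(\mathbf y)\le d_H(\mathbf x,\mathbf y)$ for all $\mathbf y$, that is, $N(\mathbf x)=0$.

To prove (7), fix $\mathbf x$ with $s=N(\mathbf x)>0$ and write $\delta_k=D_kN(\mathbf x)$. Let $\mathbf y$ attain the maximum and let $d=d_H(\mathbf x,\mathbf y)$, so that $Y(\mathbf y)=s+d$.

Suppose $x_k\ne y_k$. A change of $x_k$ cannot increase the distance to $\mathbf y$, so $\delta_k=0$. Also $Y(\mathbf y_{x_k,k})\le s+d-1$ by the definition of $N(\mathbf x)$. Hence $D_kZ(\mathbf y)\ge(s+d)^{-1/2}$.

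Suppose $x_k=y_k$. Then $Y(\mathbf y_{z,k})\le N(\mathbf x_{z,k})+d$ for every $z$. Hence $D_kZ(\mathbf y)\ge g(s+d)-g(s+d-\delta_k)$.

Adding the squares gives
$$1\ge\Delta_{+,Z}(\mathbf y)\ge\frac{d+\sum_kc(s+d,\delta_k)}{s+d}.$$
Therefore $\sum_kc(s,\delta_k)\le\sum_kc(s+d,\delta_k)\le s$. ■

Let $\psi(u)=e^u-u-1$. We use the following case of Massart's inequality ([9], see also [10, Proposition 4]).

**Proposition 5** *For a function $N$ on a finite product probability space and $u>0$,*
$$-uE\left[Ne^{-uN}\right]-E\left[e^{-uN}\right]\ln E\left[e^{-uN}\right]\le E\left[e^{-uN}\sum_k\psi(uD_kN)\right].$$

From now on the variables $q\in(0,1)$ and $u>0$ are related by $q=e^{-u}$. Put
$$G(q)=E\left[q^N\right],\qquad R_q=N\psi(u)-\sum_k\psi(uD_kN).$$
Since $E[Nq^N]=qG'(q)$ and $q\psi(u)=1-q-uq$, Proposition 5 reads
$$(1-q)G'+G\ln G\ge E\left[q^NR_q\right].\tag{8}$$
The left side vanishes for the Poisson generating functions $e^{-m(1-q)}$. For the self-bounding functions of [2] one has $R_q\ge0$. Condition (7) is weaker, and $R_q$ can be negative for $q$ near $1$.

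We need only one average of $G$, however. Define
$$\rho(q)=\frac1{\sqrt{\pi\ln(1/q)}},\qquad w(q)=\int_q^1\rho=\operatorname{erf}\sqrt u .$$
Then (6) becomes
$$g(s)=\int_0^1\frac{1-q^s}{1-q}\,\rho(q)\,dq.\tag{9}$$
The weight $w$ vanishes at $q=1$ fast enough to make up for the negative part of $R_q$.

**Proposition 6** *Let $\theta:(0,1)\to[0,\infty)$ be bounded and nonincreasing. For $s>0$ and $0\le\delta\le1$,*
$$\int_0^1\frac{\theta(q)w(q)q^s}{(1-q)^2}\,\big(c(s,\delta)\psi(u)-\psi(\delta u)\big)\,dq\ge0.\tag{10}$$
*Consequently, for $N$ as in Proposition 4, at every point of $\Omega$*
$$\int_0^1\frac{\theta(q)w(q)}{(1-q)^2}\,q^NR_q\,dq\ge0.\tag{11}$$

To prove Theorem 2 we linearize (8) and check that its integrating factor has the form $\theta w$. This argument and the proof of Proposition 6 are in the appendix.

## 3 Applications

### 3.1 Medians and the Convex Distance

If $\Delta_+\le v$, Theorem 2 shows that every median $a$ of $Z$ satisfies
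$$E[Z]-a\le T(\ln2)\sqrt v,\qquad T(\ln 2)\approx0.63 .$$
The examples in the proof of Theorem 1 show that this constant is optimal.

Now let $\Pr(A)=e^{-m}$ with $m>0$, and let $Z=d_T(\cdot,A)$ be Talagrand's convex distance from $A$ [12], assumed measurable. It vanishes on $A$ and has $\Delta_+\le1$ [10, Lemma 7]. Theorem 2 gives $E[Z]\le T(m)$, so by (4)
$$\Pr\{d_T(\cdot,A)\ge t\}\le\exp\left(-\tfrac12(t-T(m))_+^2\right).$$
Since $T(m)\le m$, the Cauchy–Schwarz inequality gives $t^2\le(m+2)\left(m+\frac12(t-T(m))_+^2\right)$. Hence
$$\Pr(A)\Pr\{d_T(\cdot,A)\ge t\}\le\exp\left(\frac{-t^2}{2+\ln(1/\Pr(A))}\right).$$
For $\Pr(A)\ge e^{-3/4}$ the denominator is at most $11/4$, where [10] has $5$. It is below Talagrand's constant $4$ when $\Pr(A)>e^{-2}$.

### 3.2 Tours and Eigenvalues

The length of a shortest tour through $n$ independent points of the unit square has $\Delta_+\le4c_2$, where $c_2$ is the absolute constant of [10, Proposition 9]. The $d$-th largest eigenvalue of a symmetric matrix, with independent entries in $[-1,1]$ on and above the diagonal, has $\Delta_+\le8d^2$ [10, Section 3.4]. By (2), the probabilities of falling $t$ below the mean are at most
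$$\exp\left(-\frac{t^2}{16c_2}-\frac t{\sqrt{8c_2}}\right)\quad\text{and}\quad\exp\left(-\frac{t^2}{32d^2}-\frac t{4d}\right)$$
respectively. These two functions also satisfy the stronger hypothesis under which Marton's inequality gives $e^{-t^2/2v}$. The displayed bounds improve on that for $t<2\sqrt{2v}$, and are weaker for larger $t$.

## Appendix

We first establish the properties of $c$, then deduce the theorems from Proposition 6, and finally prove that proposition. Write
$$r_\delta(u)=\frac{e^{\delta u}-1}{e^u-1}.$$

**Lemma 7** *Let $s>0$ and $0\le\delta\le1$.*

*(i) $c(s,\delta)$ is nondecreasing in $s$.*

*(ii) $c(s,\delta)\ge s\delta\int_0^\infty e^{-su}r_\delta(u)\,du$.*

*(iii) $\delta^2\le\left(1+\frac2{3s}\right)c(s,\delta)$. If $\delta\le s$, then also $\delta^3\le c(s,\delta)$.*

**Proof.** We may assume $\delta>0$. By (6),
$$\sqrt{c(s,\delta)}=\sqrt s\int_0^\infty e^{-su}r_\delta(u)\frac{du}{\sqrt{\pi u}}=\int_0^\infty e^{-u}r_\delta(u/s)\frac{du}{\sqrt{\pi u}}.\tag{12}$$
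The function $r_\delta$ is nonincreasing because $y\mapsto y^\delta$ is concave. This proves (i).

Since $y\coth y$ is increasing,
$$\frac{r_\delta(y+z)}{r_\delta(y)r_\delta(z)}=\frac{\coth(\delta y/2)+\coth(\delta z/2)}{\coth(y/2)+\coth(z/2)}\le\frac1\delta .$$
Square the first expression in (12), apply this inequality, and use $\int_0^u(y(u-y))^{-1/2}dy=\pi$. This gives (ii).

Expanding $1/(e^u-1)$ in a geometric series turns (ii) into
$$\frac{c(s,\delta)}{s\delta^2}\ge\sum_{j\ge1}\frac1{(s+j-\delta)(s+j)}.$$
The denominator is at most $(s+j)^2\le(s+j-\frac13)(s+j+\frac23)$, so by telescoping the sum is at least $1/(s+\frac23)$. The denominator is also at most $(s+j-\delta)(s+j+1-\delta)$, so the sum is at least $1/(s+1-\delta)$. For $\delta\le s$ this is at least $\delta/s$. ■

**Proof of Theorem 2.**

*Step 1: Reductions.* It suffices to treat finite $\Omega$. Indeed, draw $\ell$ independent points from each $\mu_k$ and restrict $Z$ to the resulting grid, indexed by $\{1,\dots,\ell\}^n$ with the uniform measure. Restriction preserves $\Delta_+\le v$. The grid average of a bounded measurable $f$ has mean $E[f]$ and variance at most $n\|f\|_\infty^2/\ell$, because two terms are independent when their indices differ in every coordinate. Apply this to $(Z-a)_+$ and to the indicator of $\{Z\le a\}$, and let $\ell\to\infty$. The general case then follows from the finite one by continuity of $T$.

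Replacing $Z$ by $(Z-a)_+/\sqrt v$, we may assume $Z\ge0$, $\Delta_+\le1$ and $\Pr\{Z=0\}=e^{-m}$. The case $m=0$ is trivial, so let $m>0$. With $N$ from Proposition 4, we must show $E[g(N)]\le T(m)$.

Put $G_0(q)=e^{-m(1-q)}$ and
$$M=\frac{-\ln G}{1-q},\qquad U=\frac{G-G_0}{1-q}.$$
As $N$ takes finitely many values, $M$ and $U$ extend to absolutely continuous functions on $[0,1]$. They satisfy $M\ge0$, $M(0)=m$ and $U(0)=0$. By (9),
$$T(m)-E[g(N)]=\int_0^1U\rho .$$
Let $q_*$ be the largest $q\in[0,1]$ with $M(q)\ge m$. Then $U>0$ on $(q_*,1)$, and $U(q_*)=0$ if $q_*<1$. So we may assume $q_*>0$, and it remains to prove
$$\int_0^{q_*}U\rho\ge0.\tag{13}$$

*Step 2: A bound on the growth of $M$.* We claim that
$$\max_{[q,q_*]}M<3M(q)\qquad\text{for }0<q<q_*.\tag{14}$$
Where $N>0$, (7) and Lemma 7(iii) give $\sum_k(D_kN)^2\le N+\frac23$, and $\sum_k(D_kN)^j\le N$ for all $j\ge3$. The power series of $\psi$ then shows $R_q\ge-u^2/3$. Where $N=0$ we have $R_q=0$. By (8) and the inequality $1-1/y\le\ln y$,
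$$M'=-\frac{(1-q)G'+G\ln G}{(1-q)^2G}\le\frac{u^2}{3(1-q)^2}\cdot\frac{G-e^{-m}}G\le\frac{u^2\,(m-(1-q)M)}{3(1-q)^2}.$$
Let $B=M(q_1)$ be the maximum in (14), so that $B\ge m$. The function $\eta=1-M/B$ vanishes at $q_1$ and satisfies, on $(0,1)$,
$$-\eta'\le\frac{q\ln^2q}{3(1-q)^2}+\frac{\ln^2q}{3(1-q)}\,\eta .$$
Since $\int_0^1q^j\ln^2q\,dq=2/(j+1)^3$, the two coefficients have integrals
$$\tfrac23(\zeta(2)-\zeta(3))<0.296\qquad\text{and}\qquad\tfrac23\zeta(3)<0.802$$
over $(0,1)$. Gronwall's inequality gives $\eta\le0.296\,e^{0.802}<2/3$ on $(0,q_1]$. This proves (14).

*Step 3: The integrating factor.* Let $V$ solve
$$V'=-\rho-MV\ \text{ on }(0,q_*),\qquad V(q_*)=w(q_*).$$
Then $V$ is bounded, nonnegative and nonincreasing, and
$$V(q)-w(q)=\int_q^{q_*}MV.\tag{15}$$
Put $\theta=V/w\ge1$ on $[0,q_*)$. By (15), $1-1/\theta(q)\le(q_*-q)\|M\|_\infty$, so $\theta$ extends continuously with $\theta(q_*)=1$. We show that $\theta$ is nonincreasing.

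The product $\rho w=\frac2\pi\int_0^1e^{-uy^2}dy$ is increasing in $q$. Therefore
$$\rho(q)w(q)\int_q^1w\le\int_q^1\rho w^2=\frac{w(q)^3}3.\tag{16}$$
Suppose $\theta(q')<\theta(q'')$ for some $q'<q''$. Since $\theta(q_*)=1\le\theta(q')$, the maximum of $\theta$ on $[q',q_*]$ is attained at an interior point $q$, where $\theta'(q)=0$. At this point (14), (15) and (16) give
$$\rho\,(V-w)<3M\theta\rho\int_q^1w\le M\theta w^2=MVw .$$
Hence $\theta'=(\rho(V-w)-MVw)/w^2<0$ at $q$, a contradiction.

*Step 4: Integration.* We have $(1-q)G_0'+G_0\ln G_0=0$. By convexity, $G\ln G-G_0\ln G_0\le(G-G_0)(1+\ln G)$. So (8) implies
$$\frac{E[q^NR_q]}{(1-q)^2}\le\frac{G'-G_0'}{1-q}+\frac{(G-G_0)(1+\ln G)}{(1-q)^2}=U'-MU .$$
Now $(UV)'=V(U'-MU)-U\rho$. The product $UV$ vanishes at $0$. It also vanishes at $q_*$, since $U(q_*)=0$ if $q_*<1$ and $V(q_*)=0$ if $q_*=1$. Thus
$$\int_0^{q_*}U\rho=\int_0^{q_*}V(U'-MU)\ge E\left[\int_0^{q_*}\frac{\theta w}{(1-q)^2}\,q^NR_q\,dq\right].$$
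Extend $\theta$ by zero beyond $q_*$. The right side is then nonnegative by (11), which proves (13). ■

**Proof of Theorem 1.** Take $a=E[Z]-t$. If $\Pr\{Z\le a\}>0$, then $t\le E[(Z-a)_+]$ and Theorem 2 give (1).

For optimality let $m>T^{-1}(t/\sqrt v)$. Give $\{0,1\}^n$ the product measure under which each coordinate is $0$ with probability $e^{-m/n}$. Let $S_n$ be the sum of the coordinates and $Z=\sqrt v\,g(S_n)$. Then $D_kZ=\sqrt{v/S_n}$ if $x_k=1$ and $D_kZ=0$ otherwise, so $\Delta_+\le v$.

We have $\Pr\{Z=0\}=e^{-m}$. Also $S_n\to\Pi_m$ in law with bounded second moments, so $E[Z]\to\sqrt v\,T(m)>t$. For large $n$ the left side of (1) is therefore at least $e^{-m}$. Now let $m$ decrease to $T^{-1}(t/\sqrt v)$. ■

**Proof of Corollary 3.** By convexity of $y^{-3/2}$,
$$g'(s)=\frac12\sum_{j\ge1}(s+j)^{-3/2}\le\frac12\int_{s+1/2}^\infty y^{-3/2}dy=(s+\tfrac12)^{-1/2}.$$
Jensen's inequality gives $T(m)\le g(m)\le\sqrt{4m+2}-\sqrt2$. Hence $T^{-1}(r)\ge r^2/4+r/\sqrt2$, which is (2).

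By the Euler–Maclaurin formula,
$$g(k)=2\sqrt k+\zeta(1/2)+\tfrac12k^{-1/2}+O(k^{-3/2}).$$
The event $|\Pi_m-m|>m/2$ contributes an exponentially small amount to $E[g(\Pi_m)]$. On its complement we expand about $m$, using that the second, third and fourth central moments of $\Pi_m$ are $m$, $m$ and $3m^2+m$. We obtain
$$T(m)=2\sqrt m+\zeta(1/2)+\left(\tfrac12-\tfrac14\right)m^{-1/2}+O(m^{-3/2}).$$
Thus $(T(m)-\zeta(1/2))^2/4=m+\frac14+O(1/m)$, which gives (3). ■

It remains to prove Proposition 6. We reduce it to an inequality in one variable. Both parts use the classical device of subtracting a chord from a convex function in order to match two sign changes (see Karlin and Novikoff [7]).

For $u>0$ define
$$W(u)=\operatorname{erf}\sqrt u,\qquad\omega(u)=\frac{e^u}{(e^u-1)^2},\qquad\tau(u)=\frac u{1-e^{-u}},\qquad h=\tau'=\psi\omega .$$
Note that $\tau(0+)=1$ and $1-h(u)=\psi(-u)\omega(u)$. We write $(f_1*f_2)(u)=\int_0^uf_1(u-y)f_2(y)\,dy$.

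**Lemma 8** *On $(0,\infty)$ we have $2hW+h*(hW)\le\tau W$.*

**Proof.** Let $\gamma=h-\frac12$. Since $\tau(u)=\frac u2+\frac u2\coth\frac u2$, the partial fraction expansion of $\coth$ gives
$$\gamma(u)=\sum_{j\ge1}\frac u{\pi^2j^2}\left(1+\frac{u^2}{4\pi^2j^2}\right)^{-2}.\tag{17}$$
Together with $h<1$, this shows $0\le\gamma\le\gamma_0$, where $\gamma_0(u)=\min\{u/6,1/2\}$. Moreover $\gamma(u)/u$ decreases, so $\gamma$ is subadditive, and hence
$$h(y)h(u-y)\ge\tfrac14+\tfrac12\gamma(u)=\tfrac12h(u)\qquad(0<y<u).\tag{18}$$
We will prove the two estimates
$$\gamma*\gamma\le\frac u4-\frac32\gamma,\tag{19}$$
$$\int_0^u(W(u)-W(y))\,dy\ge\frac{\gamma(u)}{h(u)}\,W(u).\tag{20}$$
They imply the lemma. Indeed, (18) and (20) give $h*(hW)\le W\cdot(h*h-\gamma/2)$. Since $\tau=1+u/2+\int_0^u\gamma$, (19) gives
$$h*h=\tau-1-\frac u4+\gamma*\gamma\le\tau-1-\frac32\gamma.$$
So $h*(hW)\le W(\tau-1-2\gamma)=W(\tau-2h)$.

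*Proof of (19).* For $u\le3$ we have $\gamma*\gamma\le\gamma_0*\gamma_0=u^3/216$. Put $z=u^2/4\pi^2\le\frac14$. Then $1-(1+z)^{-2}\ge1.44z$, so the first term of (17) alone yields
$$\frac u6-\gamma(u)\ge\frac{0.36\,u^3}{\pi^4}\ge\frac{u^3}{324}.$$
Multiplying by $3/2$ gives (19).

For $u\ge3$, write $\gamma_0(u)=(u-(u-3)_+)/6$ to find
$$\gamma_0*\gamma_0=\frac{u^3-2(u-3)^3+(u-6)_+^3}{216}=\frac{u-3}4+\frac{(6-u)_+^3}{216}.$$
The right side of (19) equals $\frac{u-3}4+\frac32(1-h)$, and $1-h\ge(u-1)e^{-u}\ge2e^{-u}$. So it suffices that $(6-u)_+^3e^u\le648$. This function is nonincreasing for $u\ge3$, and its value at $3$ is $27e^3<648$.

*Proof of (20).* Let $F(u)=\int_0^1e^{u(1-y^2)}dy$. Integration by parts shows that the left side of (20) is
$$\tfrac12W(u)-\sqrt{u/\pi}\,e^{-u}=\tfrac12W(u)\left(1-1/F(u)\right).$$
So (20) is equivalent to $F\cdot(1-h)\ge h$, that is, to $F(u)\psi(-u)\ge\psi(u)$.

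Let $\xi$ and $\xi'$ be independent variables on $(0,1)$ with densities $1/(2\sqrt{1-z})$ and $2(1-z)$. Then $F(u)=E[e^{u\xi}]$ and $\psi(\pm u)=\frac12u^2E[e^{\pm u\xi'}]$. We must therefore show
$$E\left[e^{u(\xi-\xi')}\right]\ge E\left[e^{u\xi'}\right].$$
Let $p$ be the density of $\xi-\xi'$ minus that of $\xi'$. Both variables have mean $1/3$, so $p$ integrates affine functions to zero. Clearly $p\ge0$ outside $(0,1)$. For $z=1-\varepsilon\in(0,1)$,
$$p(z)=\int_0^\varepsilon\frac{y+z}{\sqrt y}\,dy-2\varepsilon=2\sqrt\varepsilon\left(1-\sqrt\varepsilon-\tfrac23\varepsilon\right).$$
Thus $p$ is negative exactly on an interval $(0,z_0)$. Let $L$ be the affine function which agrees with $e^{uz}$ at $0$ and $z_0$. By convexity $(e^{uz}-L(z))p(z)\ge0$, and integration finishes the proof. ■

**Proof of Proposition 6.** Where $N=0$ we have $R_q=0$. Elsewhere (7) gives
$$R_q\ge\sum_k\big(c(N,D_kN)\psi(u)-\psi(uD_kN)\big).$$
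So (11) follows from (10).

In (10) the integrand vanishes for $\delta\in\{0,1\}$, so let $0<\delta<1$. The ratio $\psi(\delta u)/\psi(u)$ decreases to $0$, by two applications of the monotone form of l'Hospital's rule. Hence the bracket in (10) is either always nonnegative, or it is nonnegative for $q<q_0$ and nonpositive for $q>q_0$, for some $q_0\in(0,1)$. In the second case, replacing $\theta$ by the constant $\theta(q_0)$ can only decrease the integral. So we may take $\theta=1$. In the variable $u$ the claim is then
$$\int_0^\infty e^{-su}\psi(\delta u)\,\omega W\,du\le c(s,\delta)\int_0^\infty e^{-su}hW\,du .$$

Fix $s$, write $\mathcal L[f]=\int_0^\infty e^{-su}f(u)\,du$, and put $K=s\mathcal L[hW]$. By Lemma 7(ii) it suffices to show that
$$J(\delta)=K\delta\,\mathcal L[r_\delta]-\mathcal L[\psi(\delta\,\cdot)\,\omega W]$$
is nonnegative on $(0,1)$. The function $J$ is defined and differentiable on $(0,1+s)$. We first examine it at $\delta=1$ and then use a sign pattern.

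Clearly $J(1)=0$. Since $\partial_\delta r_\delta=\tau$ at $\delta=1$, and $s\mathcal L[\tau]=1+\mathcal L[h]$, Lemma 8 gives
$$J'(1)=K\mathcal L[1+\tau]-\mathcal L[\tau W]=\mathcal L\left[2hW+h*(hW)-\tau W\right]\le0.\tag{21}$$

Next, $\delta r_\delta(u)=(e^u-1)^{-1}\frac d{du}\psi(\delta u)$. Integrating by parts, we get
$$J(\delta)=\int_0^\infty\psi(\delta u)f(u)\,du,\qquad f(u)=e^{-su}\omega(u)\big[K(1+s(1-q))-w(q)\big].$$
Because $\rho$ is increasing, $w$ is concave, and the square bracket is convex in $q$. So the set $\{f<0\}$ is an interval, possibly empty.

This property passes from $f$ to its tail integral $y\mapsto\int_y^\infty f$, which is nonincreasing to the left of the interval, increasing on it, and nonnegative to its right. Applying this twice, we see that
$$f_2(y)=\int_y^\infty(u-y)f(u)\,du$$
is negative exactly on some interval $I$. From $\psi(\delta u)=\delta^2\int_0^ue^{\delta y}(u-y)\,dy$ we obtain
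$$\frac{J(\delta)}{\delta^2}=\int_0^\infty e^{\delta y}f_2(y)\,dy,$$
with absolute convergence for $0<\delta<1+s$. So $J(1)=0$ and (21) say that
$$\int_0^\infty e^yf_2(y)\,dy=0,\qquad\int_0^\infty ye^yf_2(y)\,dy\le0.\tag{22}$$

If $I$ is empty we are done. Otherwise let $y_1<y_2\le\infty$ be its endpoints. For $0<\delta<1$ the function $e^{(\delta-1)y}$ is convex and decreasing. Let $L$ be the affine function which agrees with it at $y_1$ and $y_2$, or the constant $e^{(\delta-1)y_1}$ if $y_2=\infty$. Then $L$ has nonpositive slope, and $(e^{(\delta-1)y}-L(y))f_2(y)\ge0$ for all $y>0$. By (22),
$$\frac{J(\delta)}{\delta^2}\ge\int_0^\infty L(y)e^yf_2(y)\,dy\ge0 .\qquad■$$
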